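# A Unified High-Probability Analysis of Nonconvex Federated Optimization: The Price of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Richtárik bounded, in expectation, the complexity of nonconvex SGD for unbiased estimators whose second moment is controlled by a contracting auxiliary sequence. We strengthen their guarantee to a single $\epsilon$-stationary output with probability $1-\delta$, with the same leading term and no tail assumption. We also admit biased estimators, so one theorem covers L-SVRG, SAGA and DIANA together with PAGE, MARINA and EF21. Confidence costs an additive term $\widetilde O(H\log(1/\delta))$, where $H$ is of lower order in $1/\epsilon$ than the leading term. We identify how $H$ depends on the memory of the estimator, and prove that this dependence is optimal up to logarithms for black-box algorithms. The method stores its trajectory, audits it at several scales, and rewinds when an audit fails.

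## 1 Introduction

We seek a point with $\|\nabla f(x)\|\le\epsilon$ for the smooth nonconvex problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1m\sum_{i=1}^m f_i(x)\Big\}.$$

Worker $i$ holds $f_i$, which may be an expectation or an average of $n$ functions. The algorithm chooses points $x^k$ and receives gradient estimates $g^k$; each such exchange is a *call*. Variance-reduced estimators have *memory*: their accuracy depends on earlier calls, through a snapshot, a table or a compression shift.

### 1.1 Earlier work

Building on [2, 3], Li and Richtárik [1, Theorem 1] treat unbiased estimators with memory in one theorem. In the notation of Section 2, they obtain $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ after $O(T(B+V))$ iterations. The term $TV$ is optimal already for bounded variance [4]. Markov's inequality converts their result into a bound polynomial in $1/\delta$.

For noise without memory, logarithmic dependence on $1/\delta$ is obtained by clipping [6, 7, 8]. As with independent restarts [5], a logarithmic factor multiplies the leading term. Recent papers treat gradient-dependent heavy tails [9], the selection of one output [10], and unmodified SGD with state-dependent higher moments [11].

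For estimators with memory, Luo et al. [12] give a unified high-probability analysis under sub-Gaussian assumptions. Wu et al. [13] obtain an additive confidence cost for higher-order finite-sum methods through exact verification, which a general estimator does not provide. We know of no earlier bound logarithmic in $1/\delta$ under the moment recursions of [1].

### 1.2 Our contributions

Let $\mathbb E_k$ condition on the history up to and including the choice of $x^k$. This history determines nonnegative variables $\sigma_k,\nu_k$, which the algorithm does not observe.

**Assumption 1 (Gradient estimator).** There are nonnegative constants and $\rho\in(0,1]$ such that, for every adaptive choice of query points, $g^k=\nabla f(x^k)+\xi^k+\zeta^k$, where $\mathbb E_k\xi^k=0$, $\mathbb E_k\|\zeta^k\|^2\le\nu_k^2$, and

$$
\begin{aligned}
\mathbb E_k\|\xi^k\|^2&\le 2A_1(f(x^k)-f^*)+B_1\|\nabla f(x^k)\|^2+D_1\sigma_k^2+C_1,\\
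\mathbb E_k\sigma_{k+1}^2&\le(1-\rho)\sigma_k^2+2A_2(f(x^k)-f^*)+B_2\|\nabla f(x^k)\|^2+C_2+D_2\mathbb E_k\|x^{k+1}-x^k\|^2,\\
\mathbb E_k\nu_{k+1}^2&\le(1-\rho)\nu_k^2+D_3\mathbb E_k\|x^{k+1}-x^k\|^2 .
\end{aligned}
$$

Moreover, $B_2=0$ or $D_2=D_3=0$.

The inequalities of [1] imply these with $\zeta^k=0$ and $D_2=D_3=0$, although we require them at arbitrary query points. In the examples of [1], $B_2$ is a stepsize-dependent bound on the effect of movement. Here $D_2$ records that effect directly.

**Confidence.** Theorem 1 keeps the leading term of [1], with no logarithmic factor, at every confidence level. The initial error of the estimator enters only through logarithms.

**Generality.** The bias $\zeta^k$ admits estimators with better leading terms than those covered by [1]; see Table 1.

**Optimality.** Memory contributes a term $\tau+M\sqrt T$, defined in Section 2, to the coefficient of $\log(1/\delta)$. Theorem 2 shows that this term is necessary up to logarithms.

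*Table 1. Consequences of Theorem 1, up to constants, with $T=L\Delta/\epsilon^2$.*

| Estimator | Leading term | Confidence coefficient $H$ | Covered by [1] |
|---|---|---|---|
| L-SVRG, SAGA | $n^{2/3}T$ | $n+n^{3/4}\sqrt T$ | in expectation |
| PAGE | $n^{1/2}T$ | $n+n^{3/4}\sqrt T$ | no |
| DIANA | $(1+\omega m^{-1/3})T$ | $\omega+(1+\omega m^{-1/4})\sqrt T$ | in expectation |
| MARINA | $(1+\omega m^{-1/2})T$ | $\omega+(1+\omega m^{-1/4})\sqrt T$ | no |
| EF21 | $T/\alpha$ | $\sqrt T/\alpha$ | no |

## 2 Notation and Assumptions

**Assumption 2 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$.

We assume $\epsilon^2\le L\Delta$. The constants above, and upper bounds on $\sigma_0,\nu_0$, are known. The quantities that govern the bound of [1] are

$$T=\frac{L\Delta}{\epsilon^2},\qquad B=\max\Big\{1,B_1+\frac{D_1B_2}\rho\Big\},\qquad V=\frac{(A_1+D_1A_2/\rho)\Delta+C_1+D_1C_2/\rho}{\epsilon^2}.$$

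Movement and memory enter through

$$\beta=\Big(\frac{D_1D_2}{L^2\rho}\Big)^{1/3},\quad \gamma=\Big(\frac{D_3}{L^2\rho}\Big)^{1/2},\quad \tau=\max\{\rho^{-1},\beta,\gamma\},\quad M=\tau^{1/4}\beta^{3/4}+\tau^{1/2}\gamma^{1/2}.$$

The quantity $P=2+T+B+V+\tau+\ln(1/\delta)+(D_1\sigma_0^2+\nu_0^2)/\epsilon^2$ appears only inside logarithms.

## 3 Main Unified Theorems and Simple Special Cases

### 3.1 Main unified theorems

**Theorem 1 (Main theorem).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2]$. Algorithm 1, run with accuracy $\epsilon/4$, returns $\hat x$ with $\Pr(\|\nabla f(\hat x)\|>\epsilon)\le\delta$. On every sample path it makes at most

$$K=O\Big(T(B+\beta+\gamma+V)+H\ln\frac1\delta\,\ln^cP\Big),\qquad H=\tau+V+(B+M)\sqrt T,$$

calls, where $c$ is an absolute constant.

Write $K_0$ for the first term. When $K_0/H$ exceeds a polylogarithm, a budget of $O(K_0)$ thus gives failure probability $\exp(-\widetilde\Omega(K_0/H))$. At that budget, [1] gives a constant.

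The output always satisfies $\|\nabla f(\hat x)\|=O(T\epsilon)$. Taking $\delta=1/(2T^2)$ therefore recovers the guarantee in expectation, at an extra cost of lower order as $\epsilon\to0$.

**Theorem 2 (The price of memory).** Let $T\ge64^2$, $\delta\le1/8$ and $\rho\le1/2$. Suppose that one of $\beta,\gamma$ lies in $[1,1/\rho]$ and the other is zero. Let all $A_i,B_i,C_i$ and $\sigma_0,\nu_0$ be zero, so that $H=\Theta(\tau+M\sqrt T)$. Suppose a randomized algorithm observes only the estimates, makes $K\ge1$ calls, and returns an $\epsilon$-stationary point with probability at least $1-\delta$ on every one-dimensional instance with these constants. Then

$$(K+\tau)\ln(2K\tau T)=\Omega\big(H\ln(1/\delta)\big).$$

The lower bound concerns black-box use of an estimator. It does not apply to algorithms with function values or access to the estimator's internal state. The exponent $c$ in Theorem 1 is large, and we have not optimized it.

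### 3.2 The algorithm

The hidden variables can stay very large for $1/\rho$ consecutive calls, and during that time every estimate may mislead. In suitable units, $t$ misleading steps can raise $f$ by order $t^2$, whereas $t$ correct steps only guarantee a decrease of order $t$. Our method therefore detects such ascents afterwards and removes them.

Rewinding after a failed check is an idea from noisy search and interactive coding [14, 15]. The final selection uses the moving thresholds of Grossman and Moshkovitz [16]; see also Gong and Sellke [17].

From now on, replace $f$ by $(L/\epsilon^2)f(\epsilon x/L)$, so that $L=\epsilon=1$ and $\Delta=T$. For a small absolute constant $\theta$, set

$$\ell=\lceil\ln(5/\delta)\rceil,\qquad \lambda=\lceil\theta^{-1}\ln P\rceil,\qquad \Lambda=\lambda^8.$$

Let $N$ be the least power of two with $N\ge\lambda^9\ell$, and put

$$h=\frac T{\theta N},\qquad \bar F=T+\Lambda hN,\qquad \bar V=V\Big(1+\frac{2\bar F}T\Big),\qquad \mu(b)=\frac{\beta^3}{b^3}+\frac{\gamma^2}{b^2}.$$

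To *jump* to a point is to make the next call there. An *idle* call is made at the current point, and its answer is discarded.

**Probe$(z,b)$** makes $3b$ calls. The first $b$ travel to $z$ in equal steps along a specified route; if $\beta=\gamma=0$, they are all made at $z$. The other $2b$ calls are made at $z$. The probe returns the mean of the last $b$ answers.

**Advance$(x_0)$** uses

$$b=\Big\lceil\frac{B+\beta+\gamma+V}{\theta^2}\Big\rceil,\quad \kappa=\min\{1,\rho b\},\quad J=\Big\lceil h+\frac\lambda\kappa\Big\rceil,\quad \eta_i=\frac hJ\min\{1,e^{\kappa(i-J)}\}.$$

It jumps to $x_0$. For $i=0,\dots,2J-1$, it computes $v_i=\mathrm{Probe}(x_i,b)$, travelling along the preceding step, and sets $x_{i+1}=x_i-a_iv_i$. Here $a_i$ is the largest number in $[0,\eta_i]$ such that $\sum_{l\le i}a_l\|v_l\|^2\le h$. Once this sum equals $h$, later steps are *inactive* and have $a_i=0$. The resulting polygonal path is a *segment*, and $x_J,\dots,x_{2J-1}$ are its *candidates*.

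Segments are kept on a stack, where they form a path starting at $x^0$. Let $\Gamma_j$ be the part of this path that was pushed in the preceding $j$ rounds.

**Audit** does the following for all powers of two $j\in[1,N]$ and $y\in[1,\sqrt{2\bar F}]$.

1. Put $r=\lambda^5hj/y$. Draw independent uniform arclengths from $[0,r),[r,2r),\dots$, and keep those that correspond to points of $\Gamma_j$. If there are none, skip this pair.
2. Take the least integer $b\ge1$ such that
$$(\bar V+By^2)/b+4e^{-\rho b}\mu(b)r^2\le\theta y^2.\tag{1}$$
3. Perform $\lambda$ *sweeps*. A sweep jumps to the first sampled point, makes $\lceil\lambda\tau\rceil$ idle calls, and then probes all sampled points with size $b$. It travels along $\Gamma_j$ from oldest to newest.
4. Raise an *alarm* if, at some sampled point, the probe has norm above $y/2$ in more than half of the sweeps.

**Select** draws one uniform candidate from each of the bottom $N/2$ segments and examines them in turn. A *measurement* of $z$ jumps to $z$, makes $\lceil\lambda\tau\rceil$ idle calls, and returns $\|\mathrm{Probe}(z,\lceil\lambda^3(B+\bar V)\rceil)\|$. For $k=0,\dots,\log_2N$, the candidate is rejected if the median of $2^k$ new measurements exceeds $2+k/\lambda$. The first candidate to pass every level is returned. Select returns $x^0$ if the stack is too short, all candidates are rejected, or more than $3N$ measurements would be needed.

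> **Algorithm 1 (Advance, audit and rewind).** Start with an empty stack, whose endpoint is $x^0$.
>
> For rounds $t=1,\dots,N$:
> 1. Make one idle call and run Audit.
> 2. If there is an alarm, pop the top segment. Otherwise run Advance from the endpoint of the stack and push the new segment.
> 3. Pad the round with idle calls to a common deterministic length of at least $\lambda\tau$.
>
> Return Select.

### 3.3 Simple special cases ($m=1$)

Let $f$ be an average of $n$ functions with average-smoothness constant $L$. We use minibatches of size one and refresh probability $1/n$. Constants not listed are zero.

**Lemma 1.** L-SVRG and SAGA, as defined in [1], satisfy Assumption 1 with $\rho=1/(2n)$, $D_1=L^2$ and $D_2=3n$. PAGE [18] satisfies it with $\rho=1/n$ and $D_3=L^2$.

## 4 Nonconvex Federated Optimization

Let $f_i$ be $L_i$-smooth, with $L^2=\frac1m\sum_iL_i^2$. DIANA and MARINA use independent unbiased compressors with $\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2$. EF21 uses compressors with $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2$. A call is one communication round.

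**Lemma 2.** With exact local gradients, Assumption 1 holds for:

- DIANA [1] with shift stepsize $1/(1+\omega)$, where $\rho=1/(2+2\omega)$, $D_1=\omega/m$ and $D_2=3(1+\omega)L^2$;
- MARINA [19] with refresh probability $1/(1+\omega)$, where $\rho=1/(1+\omega)$ and $D_3=\omega L^2/m$;
- EF21 [20], where $\rho=\alpha/2$ and $D_3=3L^2/\alpha$.

Substituting Lemmas 1 and 2 into Theorem 1 gives Table 1.

## Appendix A. Proof of the Main Theorem

### A.1 Preliminaries

We work in the units of Section 3.2. We absorb $D_1/\epsilon^2$ into $\sigma_k^2$ and $1/\epsilon^2$ into $\nu_k^2$. The two movement coefficients become $\rho\beta^3$ and $\rho\gamma^2$. Write $F=f-f^*$ and $G=\|\nabla f\|$, so that $G^2\le2F$. Our goal is $G(\hat x)\le4$.

The symbol $\lesssim$ hides absolute constants independent of $\theta$, which is chosen last. We write $\mathrm{poly}$ for a quantity bounded by $(P/\theta)^{O(1)}$. Since $e^{-\lambda}\le P^{-1/\theta}$, we have $\mathrm{poly}\cdot e^{-\lambda/4}\le\theta$ for small $\theta$, uniformly in $P$. Similarly, $j$ and $y$ each take at most $\lambda$ values in an audit.

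Since $\sum_i\eta_i\le2h$, Cauchy–Schwarz bounds the length of a segment by $2h$. All queries therefore lie within $2T/\theta$ of $x^0$. Thus $F$, $G$, all movements and the number of calls are deterministically at most $\mathrm{poly}$. For $q_k=\sigma_k^2+\nu_k^2$, Assumption 1 gives

$$\mathbb E_kq_{k+t}\le e^{-\rho t}q_k+\mathrm{poly}.\tag{2}$$

A *block* is a round or a measurement. For the analysis, pad Select to exactly $3N$ measurements. A block is *cold* if $q\le e^{\lambda/4}$ at its first call. It is *calm* if $q\le e^{\lambda/2}$ at all its calls. By (2), Markov's inequality and a union bound, conditionally on a cold start,

$$\Pr(\text{the block is not calm})\le\theta/(3\Lambda).\tag{3}$$

**Lemma 3 (Concentration).** Let $Y_t\in[0,\Lambda]$ be determined by the end of block $t$. Suppose that its conditional mean at a cold start is $\lesssim\theta$. Then $\sum_tY_t\lesssim\theta N$ with probability at least $1-2e^{-\ell}$.

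*Proof.* Let $u_t=\max\{1,qe^{-\lambda/4}\}$ at the start of block $t$, and let $d_t$ indicate that this block is not cold. Every block has at least $\lambda/\rho$ calls. By (2), the conditional mean of $qe^{-\lambda/4}$ at the next start is at most $(\theta/\Lambda)u_t$. Hence

$$\mathbb E[e^{d_{t+1}}u_{t+1}\mid\text{start of block }t]\le(1+e\theta/\Lambda)u_t.$$

As $u_1=1$, we obtain $\mathbb E\exp(\sum_td_t)\le\exp(12\theta N/\Lambda)$.

The inequality $e^x\le1+2x$ on $[0,1]$ likewise gives $\mathbb E\exp(\sum_t(1-d_t)Y_t/\Lambda)\le\exp(O(\theta)N/\Lambda)$. Apply Markov's inequality to both bounds, and use $\Lambda\ell\le\theta N$. ∎

Next consider consecutive probes of size $b$, possibly preceded by idle calls at the first target. Let $z_k$ be the target during call $k$, and define

$$s_k=\frac{\sigma_k^2}b+\nu_k^2,\qquad U_k=V\Big(1+\frac{2F(x^k)}T\Big)+BG(z_k)^2.$$

Either $B_2=0$ or $x^k=z_k$, so

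$$\mathbb E_ks_{k+1}\le(1-\rho)s_k+\rho\,\mathbb E_kI_k,\qquad I_k=U_k/b+\mu(b)b^2\|x^{k+1}-x^k\|^2.\tag{4}$$

Let $v$ be the result of a probe at $z$. Apply martingale orthogonality to the $\xi^k$ and Jensen's inequality to the $\zeta^k$. Conditionally on the start of the probe, this gives

$$\mathbb E\|v-\nabla f(z)\|^2\le\frac2b\sum_{k\text{ averaged}}\mathbb E[U_k/b+s_k].\tag{5}$$

### A.2 Analysis of one segment

Define $\operatorname{cost}(\Gamma)=h^{-1}\int_\Gamma G\,ds$. Along $\Gamma$, the function $f$ rises by at most $h\operatorname{cost}(\Gamma)$.

For a segment, let $\phi$ be the fraction of its candidates with $G>1$, and let $e_i=\|v_i-\nabla f(x_i)\|$. Define

$$Z=\frac1h\sum_{i\text{ active}}\eta_ie_i^2,\qquad \operatorname{defect}=\frac{f(x_{2J})-f(x_0)}h+\frac\phi4 .$$

**Lemma 4 (Advance).** Every segment satisfies

$$\operatorname{cost}\le3+Z,\qquad \operatorname{defect}\le\min\{Z,\operatorname{cost}+1\}.$$

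If $F(x_0)\le4T/\theta$ and $q\le e^{\lambda/2}$ at the first call of Advance, then conditionally $\mathbb EZ\lesssim\theta$.

*Proof.* Write $G_i=G(x_i)$. On step $i$ we have $G\le2\|v_i\|+e_i$, because $a_i\le1$. Summing $a_i\|v_i\|(2\|v_i\|+e_i)$ proves the cost bound.

For $a\in[0,1]$, smoothness gives

$$f(x_i-av_i)-f(x_i)\le\tfrac a2(e_i^2-G_i^2).\tag{6}$$

If the budget $h$ is exhausted, then $\sum a_iG_i^2\ge h/2-hZ$. Otherwise $a_i=\eta_i$ for all $i$, and $\sum a_iG_i^2\ge h\phi$. In both cases (6) yields $\operatorname{defect}\le Z$. The other defect bound is immediate. Inequality (6) also shows that $F\le F(x_0)+hZ/2$ on the whole segment.

We next claim that, pathwise,

$$\sum_{i\text{ active}}\eta_iG_i^2\lesssim h(1+Z).\tag{7}$$

Every active step except the last has $a_i=\eta_i$, so these steps contribute at most $2h+2hZ$. Suppose the last active index is $i\ge1$. Its term is then $\lesssim h(1+Z)$, because $\eta_i\le3\eta_{i-1}$, $\eta_i\le1$ and $G_i^2\le2G_{i-1}^2+2h$. If the last active index is zero, its term is at most $he^{-\lambda}\mathrm{poly}\le h$. This proves (7).

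Number the calls of Advance from zero. Give a call $k$ in probe $i$ the weight $w_k=\eta_i$, and let $\chi_k$ indicate that this probe is active. The indicators are nonincreasing, and $\chi_k$ is known at call $k$. For $l\le k$ we have $w_k\le3e^{\rho(k-l)/3}w_l$. Unrolling (4) and summing geometric series therefore gives

$$\sum_kw_k\mathbb E[\chi_ks_k]\lesssim\frac{w_0s_0}\rho+\sum_kw_k\mathbb E[\chi_kI_k].$$

Insert this into (5). Use (7), the bound on $F$, and $\sum_i\|x_{i+1}-x_i\|^2\le h$. We obtain

$$\mathbb EZ\lesssim\frac{e^{-\lambda/2}}{J\rho b}+\frac Vb\Big(\frac1\theta+\frac hT\mathbb EZ\Big)+\frac Bb(1+\mathbb EZ)+\mu(b)\lesssim\theta(1+\mathbb EZ).$$

The last step uses $J\rho b\ge1$ and $h/T\le1/\theta$. By (2) and (5), $\mathbb EZ$ is finite, so we may rearrange. ∎

### A.3 Analysis of one audit

Call the stack *light* if $\operatorname{cost}(\Gamma_j)\le\lambda^2j$ for every power of two $j\le N$. Call it *heavy* if $\operatorname{cost}(\Gamma_j)>\Lambda j$ for some integer $j\le N$. The path $\Gamma_N$ is the whole stack. Hence a stack that is light, or merely not heavy, lies in $\{F\le\bar F\}$.

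**Lemma 5 (Audit).** An audit makes at most $\lambda^{O(1)}H$ calls. Conditionally on a cold start of the round, a light stack causes an alarm with probability $\lesssim\theta$. A heavy stack causes no alarm with probability at most $\theta/\Lambda$.

*Proof.* **Number of calls.** The path $\Gamma_j$ has length at most $2hj$, so level $y$ has at most $2y$ sampled points. Also $r/y\le\lambda^6T/y^2$. The second term of (1) is small enough either when $b\ge\lambda\tau$ or when $8\mu(b)r^2\le\theta y^2$. Thus

$$yb\le\lambda^{O(1)}\Big(By+V+\min\{\tau y,\beta T^{2/3}y^{-1/3}\}+\min\{\tau y,\gamma T/y\}\Big).$$

Bound the first minimum by the geometric mean with weights $1/4,3/4$, and the second by the ordinary geometric mean. Their sum is then at most $M\sqrt T$. Since $y\le\lambda^{O(1)}\sqrt T$, adding the idle calls and summing over at most $\lambda^3$ sweeps gives the claim.

**Accuracy.** Call a sampled point $z$ *protected* if $\Gamma_j$ up to $z$ lies in $\{F\le\bar F\}$ and all earlier samples for this pair $(j,y)$ have $G\le y$. Put $y_z=\max\{y,G(z)\}$.

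Consider a sweep that starts with $q\le e^{\lambda/2}$. All movement before the averaged calls at $z$ ended at least $b$ calls earlier. For protected $z$, (4), (5) and (1) therefore give

$$\mathbb E\|v-\nabla f(z)\|^2\lesssim e^{-\lambda/2}+(\bar V+By_z^2)/b+e^{-\rho b}\mu(b)r^2\lesssim\theta y_z^2.$$

The error thus exceeds $y_z/4$ with conditional probability $O(\theta)$. The probability that at least half of the sweeps start with $q\le e^{\lambda/2}$ and have such an error at $z$ is at most $2^\lambda O(\theta)^{\lambda/2}\le e^{-\lambda}$.

Combine a union bound with (3). Except with probability $2\theta/(3\Lambda)$, every protected point has error at most $y_z/4$ in more than half of its sweeps. Call this the *accuracy event*.

**Light stacks.** The part of $\Gamma_j$ where $G>y/4$ has length at most $4\lambda^2hj/y=4r/\lambda^3$. The probability that some pair $(j,y)$ samples such a point is at most $4/\lambda\le4\theta$. If none does, all samples are protected, and there is no alarm on the accuracy event.

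**Heavy stacks.** There are a power of two $j$ and an initial part $\Gamma'$ of $\Gamma_j$ such that

$$\Gamma'\subset\{F\le\bar F\},\qquad \operatorname{cost}(\Gamma')\ge\Lambda j/2.$$

If the whole stack lies in $\{F\le\bar F\}$, obtain these by rounding a violating index up to a power of two. Otherwise take $j=N$ and stop at the first point with $F=\bar F$.

On $\Gamma'$ we have $G\le1+\sum_yy\mathbf 1\{G>y\}$, where the sum is over the audited levels. Hence, for some $y$, the set $\{G>y\}$ occupies length at least $\lambda^6hj/y=\lambda r$ of $\Gamma'$. The independent samples all miss this set with probability at most $e^{-\lambda}$. If they hit it, the first sample with $G>y$ is protected, and it raises an alarm on the accuracy event. ∎

### A.4 Analysis of the stack

A *checkpoint* is a round that starts with a stack that is not heavy and raises no alarm. A pushed segment is *regular* if its round is a checkpoint and $Z<\Lambda$. Otherwise it is *irregular*. Define

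$$Y_t=\begin{cases}Z&\text{if round }t\text{ pushes a regular segment},\\ \Lambda&\text{if it pushes an irregular segment},\\ 1&\text{if it raises an alarm on a light stack},\\ 0&\text{otherwise},\end{cases}\qquad S_t=\sum_{l\le t}Y_l.$$

**Lemma 6 (Rewinding).** At the start of every checkpoint $t$,

$$F(\text{endpoint})+\frac h4\sum_{\text{stack}}\phi\le T+3hS_{t-1}.\tag{8}$$

The total number of pops is $\lesssim S_N+\theta N$. Both statements hold on every sample path.

*Proof.* An irregular segment becomes *settled* at the first checkpoint that starts with it on the stack, if there is one. Suppose checkpoint $t$ settles some segments, and the oldest of them was pushed in round $t'$.

No round strictly between $t'$ and $t$ is a checkpoint, so all pushes in $[t',t)$ are irregular. They outnumber the pops in this interval, because the segment from round $t'$ survives. The stack is not heavy at $t$. The newly settled segments therefore have total cost at most

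$$\Lambda(t-t')\le2\Lambda\cdot\#\{\text{irregular pushes in }[t',t)\}.$$

The intervals for different checkpoints are disjoint. So the total cost of all settled segments is at most twice the contribution of the irregular pushes to $S$.

At the start of a checkpoint, every segment on the stack is regular or settled. Use $\operatorname{defect}\le Z$ for regular segments and $\operatorname{defect}\le\operatorname{cost}+1$ for settled ones. The defects sum to at most $3S_{t-1}$, and telescoping gives (8).

At most $S_N$ pops either occur on a light stack or remove an irregular segment. In every other pop, the stack is not light and its top segment is regular. All segments beneath that one are then regular or settled.

By Lemma 4, all segments that are ever regular or settled have total cost at most $3N+2S_N$. For fixed $j$, each belongs to $\Gamma_j$ in at most $j$ rounds. Hence at most $(3N+2S_N)/\lambda^2$ of the remaining pops have $\operatorname{cost}(\Gamma_j)>\lambda^2j$. Summing over at most $\lambda$ values of $j$ completes the proof. ∎

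### A.5 Proof of Theorem 1

**The candidates.** Let $Y'_t=Y_t\mathbf 1\{S_{t-1}\le N\}$. At a checkpoint with $S_{t-1}\le N$, inequality (8) gives $F(\text{endpoint})\le4T/\theta$. Lemmas 4 and 5, together with (3), show that $Y_t'$ has conditional mean $\lesssim\theta$ at a cold start.

By Lemma 3, $\sum_tY'_t\lesssim\theta N$ except with probability $2e^{-\ell}$. For small $\theta$ this sum is below $N$. Induction then gives $Y'_t=Y_t$ for all $t$, and so $S_N\lesssim\theta N$.

By Lemma 6, the final stack has at least $3N/4$ segments, of which fewer than $N/4$ are irregular. Some regular segment therefore lies above the bottom $N/2$. Consider the checkpoint at which it was pushed. The stack was not heavy then, so the bottom $N/2$ segments lie in $\{F\le\bar F\}$. By (8), they satisfy

$$\sum\phi\le4T/h+12S_N\le N/4.$$

Hoeffding's inequality shows that Select draws at least $N/8$ candidates with $G\le1$, except with probability $e^{-N/16}\le e^{-\ell}$.

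**The selection.** Call a measurement at $z$ *wrong* if $F(z)\le\bar F$ and it differs from $G(z)$ by more than $(1+G(z))/(10\lambda)$. At a cold start with $F(z)\le\bar F$, (4) and (5) bound its mean squared error by $O((1+G(z))^2/\lambda^3)$. It is thus wrong with probability $\lesssim\theta$. By Lemma 3, fewer than $N/16$ measurements are wrong, except with probability $2e^{-\ell}$.

Call a test *reliable* if fewer than half of its measurements are wrong. A candidate that passes a reliable test has $G\le4$, since all thresholds are at most $3$. Every reliable median for that candidate is then within $1/(2\lambda)$ of $G$. So it also passes the next test, if that test is reliable.

A candidate rejected at level $k\ge1$ therefore has at least $2^{k-2}$ wrong measurements among fewer than $2^{k+1}$. Rejections at level zero use at most $N/2$ measurements in total, and the current candidate uses fewer than $2N$. The total stays below $8\cdot N/16+N/2+2N=3N$.

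Rejecting a candidate with $G\le1$ requires a wrong measurement, so some candidate is accepted. Its last test has $N$ measurements and is reliable. Hence $G(\hat x)\le4$. The total failure probability is at most $5e^{-\ell}\le\delta$.

**The number of calls.** Let $b$ be the probe size of Advance. Then $b/\kappa=\max\{b,1/\rho\}=O(H)$, and the advances use at most

$$6NJb\le6bT/\theta+6Nb(1+\lambda/\kappa)=O\big(T(B+\beta+\gamma+V)\big)+\lambda^{O(1)}H\ell$$

calls. Audits, idle calls and Select use $\lambda^{O(1)}H\ell$ more. These bounds are deterministic, so they also cover the padding. Replacing $\epsilon$ by $\epsilon/4$ changes only constants. ∎

## Appendix B. Proof of Theorem 2

We use the same units. Here $\tau=1/\rho$ and $M\le\tau$. Put $y=\max\{64,M\sqrt T/\tau\}$, so that $y\le\sqrt T$.

**The functions.** Let $\psi\ge0$ have period $T/2$. In each period, its graph is one trapezoid of height $y$, side slopes $\pm1$ and area $T$. The base has length $T/y+y$, which is at most a fraction $4/y$ of the period.

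For a shift $u$ uniform over one period, let $f'(x)=-2+\psi(x-u)$. Then $f$ is $1$-smooth and periodic, with oscillation at most $T$. Call the intervals where $\psi(x-u)>0$ *hills*. Points outside the hills have $|f'|=2$ and are not solutions.

**The estimators.** If $\beta>0$, put $D=\beta^3$, $W=\tau y^2$ and $w_k=\sigma_k^2$. If $\gamma>0$, put $D=\gamma^2$, $W=y^2$ and $w_k=\nu_k^2$. The other hidden variable is zero. Start with $w_0=0$. Once $x^k$ is chosen, let

$$\bar w_k=(1-\rho)w_{k-1}+\rho D|x^k-x^{k-1}|^2.$$

If $x^k$ is on a hill and $\bar w_k<W$, the estimator *gambles*: it sets $w_k=W$ with probability $\bar w_k/W$, and $w_k=0$ otherwise. In all other cases $w_k=\bar w_k$. The recursion in Assumption 1 holds with equality.

The estimator returns $f'(x^k)$ unless $x^k$ is on a hill and $w_k\ge W$. In that case:

- If $\gamma>0$, it returns $-2$. The squared error is at most $y^2\le w_k$.
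- If $\beta>0$, it returns $-2$ with probability $\tau/(1+\tau)$, and $-2+(1+\tau)\psi(x^k-u)$ otherwise. This is unbiased, with variance at most $\tau y^2\le w_k$.

Thus Assumption 1 holds for every query rule.

**A reference run.** Fix the algorithm's random seed and answer every query with $-2$. The resulting queries $x^k$ and output $\hat x$ do not depend on $u$.

Call $u$ *admissible* if the first query and the output are off the hills, and no query has $0<\psi(x^k-u)<1/K$. This fails with probability at most $8/y+4/T\le1/4$. For admissible $u$, we bound the probability that every gamble succeeds and every answer is $-2$. The algorithm fails on that event.

Divide the calls into windows of length $\lceil\tau\rceil$, and put

$$R=4\tau\sqrt{W/D}=4y\tau^2/M^2.$$

A window is *exposed* if its first query lies within distance $R$ of a hill. This has probability $\lesssim1/y$. Indeed, either $y=64$ and the claim is trivial, or $R=4T/y$.

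In an unexposed window, a query on a hill follows movement of total length at least $R$ within the window. Successful gambles only increase $w$. By Cauchy–Schwarz,

$$\bar w_k\ge\rho D(1-\rho)^{\lceil\tau\rceil}\frac{R^2}{\lceil\tau\rceil}\ge\frac{DR^2}{16\tau^2}=W.$$

So no gamble takes place in such a window.

Now consider the first gamble in an exposed window. If the preceding query was on a hill, then $\bar w_k\ge W/2$. Otherwise admissibility gives $|x^k-x^{k-1}|\ge1/K$, so $\bar w_k\ge1/(\tau K^2)$. Since $W\le\tau T$, this gamble succeeds with probability at least $1/(2\tau^2TK^2)$.

Afterwards $w$ decreases by at most a factor $1-\rho$ per call. The success probabilities of the later gambles in the window therefore have product at least $(1-\rho)^{\lceil\tau\rceil}\ge1/8$.

Given that the gambles succeed, each query on a hill returns $-2$ with probability at least $e^{-1/\tau}$. The actual run thus equals the reference run with probability at least $e^{-X(u)}$, where

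$$X(u)=\ln(16\tau^2TK^2)\cdot\#\{\text{exposed windows}\}+\tau^{-1}\#\{\text{queries on hills}\}.$$

Its mean over $u$ is at most

$$\bar X=O\Big(\frac{(K+\tau)\ln(2K\tau T)}{\tau y}\Big).$$

With probability at least $1/4$, the shift is admissible and $X(u)\le2\bar X$. Averaging over shifts and seeds gives $\delta\ge\frac14e^{-2\bar X}$. The theorem follows because $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ and $\tau y\ge\frac12(\tau+M\sqrt T)$. ∎

## Appendix C. Proofs of Lemmas 1 and 2

We return to the original units. Suppose a hidden variable is a function of the query point and the stored data, and is $Q$-Lipschitz in the query point. Suppose also that updating the data at a fixed point contracts its square in expectation by $1-p$. The inequality

$$(a+b)^2\le(1+p/2)a^2+(3/p)b^2$$

then gives its recursion with $\rho=p/2$ and movement coefficient $3Q^2/p$. This needs no independence between the update and the next query.

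**L-SVRG and SAGA.** Take $\sigma_k^2=\|x^k-w^k\|^2$ for the snapshot $w^k$, or $\sigma_k^2=\frac1n\sum_j\|x^k-w_j^k\|^2$ for the table. Average smoothness bounds the variance by $L^2\sigma_k^2$. Here $Q=1$ and $p=1/n$.

**DIANA.** Take $\sigma_k^2=\frac1m\sum_i\|\nabla f_i(x^k)-h_i^k\|^2$, where $h_i^k$ are the shifts. Independence of the compressors bounds the variance by $(\omega/m)\sigma_k^2$. For $p=1/(1+\omega)$ we have $\mathbb E\|u-p\,\mathcal C(u)\|^2\le(1-p)\|u\|^2$. Here $Q=L$.

**EF21.** The estimate is the mean of $g_i^k=g_i^{k-1}+\mathcal C(\nabla f_i(x^k)-g_i^{k-1})$. Take $\xi^k=0$ and $\nu_k^2=\frac1m\sum_i\|\nabla f_i(x^k)-g_i^{k-1}\|^2$. Jensen's inequality gives $\mathbb E_k\|\zeta^k\|^2\le\nu_k^2$. Here $Q=L$ and $p=\alpha$.

**PAGE and MARINA.** With probability $\rho$, the estimate is exact. Otherwise it is $g^{k-1}$ plus an unbiased estimate of $\nabla f(x^k)-\nabla f(x^{k-1})$ whose variance is at most $D_3\|x^k-x^{k-1}\|^2$. Take $\xi^k=0$, $x^{-1}=x^0$ and

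$$\nu_k^2=\|\zeta^{k-1}\|^2+D_3\|x^k-x^{k-1}\|^2.$$

Then $\mathbb E_k\|\zeta^k\|^2\le(1-\rho)\nu_k^2$, which gives both required inequalities. ∎
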